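# On the Computational Complexity of Adversarial Multi-Source PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much computation is needed to learn a classifier from $N$ sources of $m$ examples each, when an adversary controls a fraction $\alpha$ of the sources. Statistically, the damage is known to be about $\alpha/\sqrt m$, whatever the VC dimension $d$. We show that no efficient general method attains this, and we determine what can be attained instead. With $Q$ calls to an empirical risk minimizer, the optimal excess risk is, up to universal constants,

$$\sqrt{\frac{d}{Nm}}+\alpha\min\Big\{1,\sqrt{\frac{d\ln(1/\alpha)}{m\ln Q}}\Big\}$$

for all $Q$ between a polynomial in $N$ and an exponential in $d$. The barrier persists without oracles. Assuming subexponentially secure indistinguishability obfuscation and one-way permutations, for every constant $\epsilon>0$ we construct a class that is agnostically learnable to accuracy $\epsilon$ in polynomial time, but on which every polynomial-time multi-source learner has excess risk $\Omega(\alpha)$. On this class, knowing the source of each example improves the guarantee of an efficient learner by at most a constant factor.

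## 1 Introduction

Training sets are often assembled from many contributors, and some contributors cannot be trusted. If the data is pooled, corrupting a fraction $\alpha$ of it costs order $\alpha$ in risk, however large the pool is (Kearns & Li, 1993). Konstantinov, Frantar, Alistarh and Lampert (2020) showed that keeping the sources apart removes this floor: their learner pays about $\alpha\sqrt{d/m}$ for robustness. Jain and Orlitsky (2020b) lowered the price to about $\alpha/\sqrt m$.

The difference between these bounds is the main benefit of collaboration. For constant $\alpha$, the first is useful only if every source has nearly enough data to learn alone. The second lets small sources jointly learn an arbitrarily complex class. However, the first learner needs only $O(N^2)$ runs of empirical risk minimization (ERM), while the second searches the whole class. Konstantinov et al. close their paper by asking about the trade-offs with computational complexity. The basic question is this: *if a class can be learned efficiently from clean data, can it be learned efficiently from many small sources, some of them adversarial?*

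We answer this question in the negative and quantify the answer. *Our main result determines, up to constant factors, the best excess risk achievable with a given number of ERM calls (Theorems 1 and 2, Corollary 1).* It follows that the rate $\alpha\sqrt{d/m}$, although statistically loose, is optimal up to logarithms among oracle-efficient learners. The dimension-free rate needs $e^{\Omega(d)}$ calls. The gap is specific to agnostic learning, since $O(\log m)$ calls suffice in the realizable case (Proposition 1).

An oracle bound leaves open whether a learner could do better by using the structure of the class, or the code of an ordinary learning algorithm. Under standard cryptographic assumptions we show that in general it cannot (Theorem 3).

## 2 Related work

To our knowledge, no earlier work separates the computational cost of ordinary and multi-source agnostic learning.

The model is that of Konstantinov et al. (2020). For VC classes they prove the upper bound $O(\sqrt{d/(Nm)}+\alpha\sqrt{(d+\ln N)/m})$, with an extra $\alpha^{1/4}/\sqrt m$ against their stronger adversary. Their lower bound is $\Omega(\sqrt{d/(Nm)}+\alpha/m)$.

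Qiao and Valiant (2018) introduced the estimation of discrete distributions from untrusted batches and found the optimal error $\Theta(\alpha/\sqrt m)$. Chen, Li and Moitra (2020) and Jain and Orlitsky (2020a) gave faster algorithms. The closest work to ours is Jain and Orlitsky (2020b). They obtain excess risk $O(\alpha\sqrt{\ln(1/\alpha)/m})$ for every VC class from $\widetilde O(d/\alpha^2)$ sources, and give a polynomial-time version for unions of intervals. Our lower bounds rule out an efficient version in general.

For a single contaminated dataset with a known marginal, Blanc (2026) found the optimal error, and Klivans, Stavropoulos, Tikhonov and Vasilyan (2026) attained it with polynomially many ERM calls. The multi-source problem therefore behaves differently. Exponential oracle lower bounds are known for other tasks, including online learning (Hazan & Koren, 2016) and test-time robustness (Montasser, 2026).

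Several of our tools are borrowed. Downweighting outliers and controlling all subsets of the clean data come from robust mean estimation (Diakonikolas et al., 2016; Steinhardt et al., 2018). Proposition 1 applies an algorithm of Feige, Mansour and Schapire (2015), with a majority vote as in Ahmadi et al. (2023). Theorem 3 uses the hybrid techniques of Sahai and Waters (2014) and Canetti et al. (2015). It also uses error correction to hide a proximity test (Dodis & Smith, 2005), and moment matching as in testable learning (Gollakota et al., 2023).

## 3 Preliminaries

### 3.1 Notation and background

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d\ge1$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. The *risk* of a classifier $f$ is $\mathcal R(f)=\mathbb P_{\mathcal D}(f(x)\ne y)$. Its *excess risk* is $\mathcal R(f)-\inf_{h\in\mathcal H}\mathcal R(h)$. Unless stated otherwise, a learner may be randomized and may return a classifier outside $\mathcal H$. We write $C,C_1$ for universal constants and make the usual measurability assumptions.

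On $n$ i.i.d. examples, with probability $1-\delta$, all $h\in\mathcal H$ have empirical risk within $C\sqrt{(d+\ln(1/\delta))/n}$ of their risk (Talagrand, 1994).

### 3.2 Robust multi-source learning

Datasets $S'_1,\dots,S'_N$ of $m$ examples each are drawn i.i.d. from $\mathcal D$. An *adversary of power $\alpha$* sees them and replaces at most $\alpha N$ of them arbitrarily. The learner receives the result $S_1,\dots,S_N$. A *fixed-set* adversary commits in advance to the sources it may change, while a *flexible-set* adversary chooses them after seeing the data. Our upper bounds hold against the latter, and our lower bounds use the former.

We write $\widehat{\mathcal R}_i$ and $\widehat{\mathcal R}'_i$ for the empirical risks on $S_i$ and $S'_i$.

### 3.3 Models of computation

**Definition 1 (ERM oracle).** Given a finitely supported $u:\mathcal X\to\mathbb R$, an ERM oracle returns some $h\in\mathcal H$ maximizing $\langle u,h\rangle=\sum_xu(x)h(x)$. An *oracle learner* knows $\mathcal X,d,N,m,\alpha$ and accesses $\mathcal H$ only through such an oracle. It may evaluate the returned hypotheses anywhere.

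A call is weighted ERM with labels $\operatorname{sign}u(x)$ and weights $|u(x)|$. It need not be related to the training data.

An *indistinguishability obfuscator* $\mathcal O$ is a randomized polynomial-time map from circuits to equivalent circuits, such that the images of any two equivalent circuits of equal size are computationally indistinguishable. Jain, Lin and Sahai (2021) construct one from well-studied assumptions. A primitive is *subexponentially secure* if, for some $a>0$, circuits of size $2^{\lambda^a}$ break it with advantage at most $2^{-\lambda^a}$ at security parameter $\lambda$. These notions are needed only for Theorem 3.

## 4 Oracle Complexity of Robust Multi-Source Learning

We first state the upper bound and the resulting trade-off. We then discuss the rates and describe the learner. Throughout this section, $\alpha N$ is a positive integer.

### 4.1 Main result

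**Theorem 1.** *Let $\alpha\le1/3$, $\delta\in(0,1)$ and $\bar d=d+\ln(1/\delta)$, and let $t\ge1$ be an integer. There is an oracle learner that makes at most $2N^2(25/\alpha)^t\ln(3N/\delta)$ calls and has the following guarantee. Against any flexible-set adversary of power $\alpha$, with probability at least $1-\delta$, it returns $h\in\mathcal H$ with excess risk at most*

$$C\sqrt{\frac{\bar d}{Nm}}+C\alpha\min\Big\{1,\sqrt{\frac{\bar d/t+\ln(1/\alpha)}{m}}\Big\}.$$

*It spends time polynomial in $N$ and $m$ per call.*

Let $\mathcal E(Q)$ be the smallest excess risk that an oracle learner with $Q$ calls can guarantee with probability $0.99$. The guarantee must hold for all classes of VC dimension at most $d$, all oracles, all distributions and all adversaries of power $\alpha$.

**Corollary 1.** *Let $\alpha\le1/3$, $Nm\ge d$ and $N^C\le Q\le e^{d/8000}$. For both types of adversary,*

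$$\mathcal E(Q)=\Theta\left(\sqrt{\frac d{Nm}}+\alpha\min\Big\{1,\sqrt{\frac{d\ln(1/\alpha)}{m\ln Q}}\Big\}\right),$$

*with universal implied constants.*

*Proof.* Apply Theorem 1 with $\delta=0.01$ and $t=\lfloor\ln Q/(2\ln(25/\alpha))\rfloor$. Since $3\le1/\alpha\le N$, a large enough $C$ ensures that $t\ge1$ and that at most $Q$ calls are made. The term $\ln(1/\alpha)$ is absorbed because $\ln Q\le d$.

In the lower bound, the first term is the classical bound for agnostic learning from $Nm$ clean examples, which holds with probability at least $1/64$ (Mohri et al., 2018, Theorem 3.23). The second term is Theorem 2 below. ∎

### 4.2 Rates of convergence

**Discussion.** Fix a constant $\alpha$, and suppose that there are enough sources for the first term to be negligible.

If $m\le d/\ln Q$, the optimal excess risk is $\Theta(\alpha)$. One ERM call on the pooled data already achieves this order.

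To reach a smaller excess risk $\epsilon$, each source needs $\Theta(d/(\epsilon^2\ln Q))$ examples. A source learning alone needs $\Theta(d/\epsilon^2)$. Collaboration thus saves a factor of order $\ln Q$, and adding sources does not increase the saving. With unlimited computation, the factor is of order $d$.

**The realizable case.** These limits disappear when the labels are noiseless.

**Proposition 1.** *Suppose that some $h\in\mathcal H$ has zero risk and that $\alpha\le1/4$. There is an oracle learner with $\lceil100\ln(2m)\rceil$ calls whose risk, against any flexible-set adversary of power $\alpha$ and with probability at least $1-\delta$, is at most*

$$C\Big(\frac\alpha m+\frac{d\ln(2m)\ln(2Nm)+\ln(1/\delta)}{Nm}\Big).$$

The term $\alpha/m$ matches the lower bound of Konstantinov et al. (2020).

### 4.3 Proof sketch for Theorem 1

Comparing two sources detects deviations of order $\sqrt{d/m}$. Comparing two groups of $t$ sources detects deviations of order $\sqrt{d/(tm)}$, provided one group consists of corrupted sources. A random group does so with probability about $\alpha^t$. This is the origin of the trade-off.

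Let $\operatorname{med}(h)$ be a median of $\widehat{\mathcal R}_1(h),\dots,\widehat{\mathcal R}_N(h)$. The threshold $\theta$ is specified in Appendix A.

> **Algorithm 1**
>
> 1. Set $w_i=1$ for all $i\in[N]$.
> 2. Repeat $N\lceil N(25/\alpha)^t\ln(3N/\delta)\rceil$ times:
>    - Draw independent uniform $t$-subsets $T,T'\subseteq[N]$ and uniform signs $\sigma_i$.
>    - With one oracle call, find $h\in\mathcal H$ maximizing $\sum_{i\in T}\sigma_iw_i\big(\widehat{\mathcal R}_i(h)-\frac1t\sum_{j\in T'}\widehat{\mathcal R}_j(h)\big)$.
>    - Put $\tau_i=|\widehat{\mathcal R}_i(h)-\operatorname{med}(h)|$. If $\sum_{i\in T}w_i\tau_i>12t\theta$, multiply each $w_i$ with $i\in T$ by $1-\tau_i/\tau_{\max}$, where $\tau_{\max}=\max\{\tau_i:i\in T,\ w_i>0\}$.
> 3. Return a minimizer of $\sum_iw_i\widehat{\mathcal R}_i(h)$ over $\mathcal H$.

The proof shows that every update removes more corrupted weight than clean weight. It also shows that updates keep occurring while the corrupted sources can still distort the risk of some hypothesis. The details are in Appendix A.

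## 5 Hardness of Efficient Multi-Source Learning

We now prove two lower bounds, one for oracle learners and one for arbitrary polynomial-time learners.

### 5.1 How many oracle calls are needed?

**Theorem 2.** *Let $N,m$ be arbitrary, $\alpha\in(0,1/2]$ and $2\le Q\le e^{d/8000}$. Let $\mathcal X$ be a sufficiently large finite set. For every oracle learner with at most $Q$ calls, there are a class with $|\mathcal H|\le2^d$, an ERM oracle for it, a distribution $\mathcal D$ and a fixed-set adversary of power $\alpha$ such that, with probability at least $4/5$, the excess risk is at least*

$$\frac\alpha{40}\min\Big\{1,\sqrt{\frac{d\ln(1/\alpha)}{4000\,m\ln Q}}\Big\}.$$

The learner's running time is unrestricted, and the bound does not depend on $N$.

**Analysis.** The best hypothesis $h^*$ is hidden among random decoys. Clean labels are slightly correlated with $h^*$, and the corrupted sources cancel this correlation on average. Given the data, $h^*$ is then a centered sub-Gaussian vector. A call reveals $h^*$ only if $h^*$ lies in a halfspace that contains no decoy. We show that such halfspaces have tiny uniform measure even for adaptive calls, and that a sub-Gaussian sign vector is unlikely to lie in any tiny halfspace. The proof is in Appendix B.

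### 5.2 Does it help to know the class?

**Theorem 3.** *Assume that subexponentially secure indistinguishability obfuscation and one-way permutations exist. Fix constants $\alpha\in(0,1/2]$ and $\epsilon\in(0,1)$ and a polynomial $m(n)$. There are classes $\mathcal H_n$ of polynomial-size circuits, of VC dimension at most $1$, with the following properties.*

*(a) A polynomial-time algorithm, given i.i.d. examples from any distribution, has excess risk at most $\epsilon$ with probability $1-o(1)$.*

*(b) Consider any polynomial $N(n)$ and any polynomial-time learner that receives $N$ sources of size $m$ and outputs a circuit. For all large $n$, there are a distribution and a fixed-set adversary of power $\alpha$ for which its excess risk is at least $\alpha/40$ with probability at least $4/5$.*

**Discussion.** Take $\epsilon\ll\alpha$. An unbounded learner has excess risk $O(1/\sqrt m)$ despite the adversary. An efficient learner has excess risk $\epsilon$ on clean data. Yet an efficient learner facing the adversary stays at order $\alpha$, as in the single-source setting. Some bound on $m$ is necessary, since a large enough source could run the algorithm of (a) alone.

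**Analysis.** Every example carries an obfuscated program. The program releases the target classifier when shown many distinct examples whose labels correlate with the target, which gives (a).

For (b), we must show that the program is useless on corrupted data. Obfuscation does not give this directly, because accepted inputs exist. We re-express the label noise as a function of a secret $\kappa$, in such a way that *every* accepted input determines a short list containing $\kappa$. The program can then be rewritten to depend on $\kappa$ only through a pseudorandom string. Replacing that string by a random one disables the program. The proof is in Appendix C.

## 6 Conclusion

We determined the trade-off between excess risk and ERM calls in adversarial multi-source learning, from polynomial to exponential budgets. For a constant fraction of corrupted sources, collaboration reduces the data needed per source by a factor proportional to the logarithm of the budget. Under cryptographic assumptions, a barrier remains for learners that know the class.

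Both lower bounds concern worst-case classes, and particular classes can be easier. Moreover, the class in Theorem 3 depends on $\epsilon$. We have not proved a separation for a class that is agnostically learnable in time polynomial in both $n$ and $1/\epsilon$, and we leave this open.

## Appendix A: Proofs of Theorem 1 and Proposition 1

### Proof of Theorem 1

Write $a=\alpha N$. Steps 1–4 analyze Algorithm 1 for $\alpha\le2/5$ and $t\le a$, and Step 5 deduces the theorem. Let $B$ be a set of $a$ indices containing all modified sources, and let $G=[N]\setminus B$. For $f:\mathcal H\to\mathbb R$, put $\|f\|=\sup_h|f(h)|$.

**Step 1: concentration.** Define

$$\Psi(s)=C_1\sqrt{\frac{s\,(\bar d+s\ln(eN/s))}{m}},\qquad\theta=\frac{\Psi(t)}t .$$

On $[1,N]$, the function $\Psi(s)$ increases and $\Psi(s)/s$ decreases.

Apply uniform convergence to each set of $s$ original sources, with failure probability $\delta/(6\cdot2^s\binom Ns)$. Apply it once more to all sources, with failure probability $\delta/6$. For a suitable $C_1$, with probability at least $1-\delta/3$, every nonempty $A\subseteq[N]$ satisfies

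$$\Big\|\sum_{i\in A}(\widehat{\mathcal R}'_i-\mathcal R)\Big\|\le\Psi(|A|),\qquad\text{and also}\qquad\Big\|\sum_{i=1}^N(\widehat{\mathcal R}'_i-\mathcal R)\Big\|\le C_1\sqrt{\frac{N\bar d}m}.\tag{1}$$

Assume (1) from now on, and fix any $h$. For $A\subseteq G$ with $|A|\le t$, splitting $A$ by sign gives

$$\sum_{i\in A}|\widehat{\mathcal R}_i(h)-\mathcal R(h)|\le2t\theta.\tag{2}$$

At least $N/2-a\ge t/4$ indices in $G$ have $\widehat{\mathcal R}_i(h)\ge\operatorname{med}(h)$, and the same holds for the reverse inequality. Since $\Psi(s)/s\le4\theta$ for $s\ge t/4$, applying (1) to these two sets gives

$$|\operatorname{med}(h)-\mathcal R(h)|\le4\theta.\tag{3}$$

**Step 2: updates are safe.** By (2) and (3), $\sum_{i\in T\cap G}w_i\tau_i\le6t\theta$ in every round. Each update therefore removes more weight from $B$ than from $G$. Hence, at all times,

$$\sum_{i\in G}(1-w_i)\le\sum_{i\in B}(1-w_i)\le a.\tag{4}$$

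Each update sets a positive weight to zero, so there are at most $2a<N$ updates.

**Step 3: updates occur when needed.** Let

$$\Gamma=\sup_{g\in\mathcal H}\sum_{i\in B}w_i|\widehat{\mathcal R}_i(g)-\mathcal R(g)|.$$

This quantity never increases. Suppose that $\Gamma>36a\theta$ at the start of a round, and fix $g$ for which the sum has a value $X>36a\theta$. Consider four events.

- $T\subseteq B$. This has probability $\binom at/\binom Nt\ge(\alpha/e)^t$.
- $\sum_{i\in T}w_i|\widehat{\mathcal R}_i(g)-\mathcal R(g)|\ge tX/(2a)$. Given the first event, this sum has mean $tX/a$ and is at most $X$. The conditional probability is thus at least $t/(2a)\ge1/N$.
- $\sigma_i(\widehat{\mathcal R}_i(g)-\mathcal R(g))\ge0$ for all $i\in T$. Given $T$, this has probability at least $2^{-t}$.
- $T'\subseteq G$. This is independent of the others and has probability at least $(3/(5e))^t$.

All four occur with probability at least $(\alpha/25)^t/N$. In that case the average over $T'$ is uniformly within $\theta$ of $\mathcal R$, so the objective of the call exceeds $17t\theta$ at $g$. By (3), the objective at the returned $h$ is at most $\sum_{i\in T}w_i\tau_i+5t\theta$. An update follows.

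Split the rounds into $N$ phases of equal length. A phase that starts with $\Gamma>36a\theta$ contains no update with probability at most $\delta/(3N)$. By Step 2, some phase contains no update. So with probability at least $1-\delta/3$, the final weights satisfy $\Gamma\le36a\theta$.

**Step 4: the final call.** Put $\lambda_i=1-w_i$ on $G$ and $\lambda_i=1$ on $B$. Then

$$\sum_iw_i(\widehat{\mathcal R}_i-\mathcal R)=\sum_i(\widehat{\mathcal R}'_i-\mathcal R)-\sum_i\lambda_i(\widehat{\mathcal R}'_i-\mathcal R)+\sum_{i\in B}w_i(\widehat{\mathcal R}_i-\mathcal R).$$

By (4), $\lambda$ is a convex combination of indicators of sets of size at most $2a$. The second sum therefore has norm at most $\Psi(2a)\le2a\theta$. The third has norm at most $36a\theta$. These two norms are also trivially at most $2a$ and $a$. Since $\sum_iw_i\ge N-2a\ge N/5$, the returned hypothesis has excess risk at most

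$$10C_1\sqrt{\bar d/(Nm)}+380\,\alpha\min\{1,\theta\}.\tag{5}$$

**Step 5: the parameters.** Let $\alpha\le1/3$ and $N_0=\lceil50\bar d/\alpha^2\rceil$.

Suppose first that $N\le N_0$. Then $\ln(eN/t)\le\bar d/t+C\ln(1/\alpha)$, so (5) proves the theorem for $t\le a$. For $t>a$, run the algorithm with $a$ in place of $t$. The additional term $\alpha\sqrt{\bar d/(am)}$ is at most $\sqrt{\bar d/(Nm)}$.

If $N>N_0$, the learner keeps $N_0$ uniformly random sources. Their original datasets are still i.i.d. By Hoeffding's inequality for sampling without replacement, at most $\lfloor1.2\alpha N_0\rfloor$ of them are modified, except with probability $e^{-4\bar d}\le\delta/3$. Apply the previous case with power $\lfloor1.2\alpha N_0\rfloor/N_0$, which lies between $\alpha$ and $1.2\alpha\le2/5$. The term $\sqrt{\bar d/(N_0m)}\le\alpha/\sqrt m$ is absorbed by the second term of the theorem.

In all cases the number of calls is within the stated bound. ∎

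### Proof of Proposition 1

Run $J=\lceil100\ln(2m)\rceil$ rounds. In round $j$, give each example weight $(5/4)^k$, where $k$ is the number of earlier hypotheses that misclassify it. Normalize each source to total weight $1/N$, and let $h_j$ be the weighted ERM. Return the majority vote $f$ of $h_1,\dots,h_J$.

Let $e_{ij}\in[0,1]$ be the fraction of the weight of source $i$ that $h_j$ misclassifies. A hypothesis of zero risk almost surely errs only on modified sources, so $\sum_ie_{ij}\le\alpha N$ for every $j$. If $f$ errs on an example of source $i$, comparing its unnormalized weight with the total for that source gives

$$(5/4)^{J/2}\le m\exp\Big(\frac14\sum_je_{ij}\Big).$$

This forces $\sum_je_{ij}\ge2J/5$. Hence $f$ errs on at most $2.5\alpha N$ received sources, and so on at most $3.5\alpha N\le7N/8$ original sources.

We use the relative VC inequality (Bousquet et al., 2004). For a family of events with growth function $\Delta$ and $n$ i.i.d. observations, with probability $1-\delta$, every event has probability at most twice its empirical frequency plus $4\ln(4\Delta(2n)/\delta)/n$.

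Majority votes of $J$ hypotheses induce at most $(2Nm+1)^{dJ}$ patterns on $2Nm$ points. Put $\Lambda=dJ\ln(2Nm+1)+\ln(8/\delta)$ and $r=\mathcal R(f)$. Apply the inequality once with whole sources as observations. Apply it also to the examples in each set of at least $N/8$ sources, with a union bound over these sets. With probability $1-\delta$,

$$q:=1-(1-r)^m\le7\alpha+\frac{4\Lambda}N,\qquad r\le\frac{32(\Lambda+N)}{Nm}.$$

If $7\alpha+4\Lambda/N\le1/2$, then $rm\le-\ln(1-q)\le2q$, and the first inequality proves the claim. Otherwise $N\le14\alpha N+8\Lambda$, and the second inequality proves it. ∎

## Appendix B: Proof of Theorem 2

Call a random vector $\xi$ *$\sigma^2$-sub-Gaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$. This implies $\mathbb P(\langle u,\xi\rangle>s\|u\|_2)\le e^{-s^2/(2\sigma^2)}$ for $s\ge0$. Let $\mu$ be the uniform measure on $\{\pm1\}^n$.

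**Lemma 1.** *Let $\xi\in\{\pm1\}^n$ be $\sigma^2$-sub-Gaussian, and let $1\le k\le n$ be an integer. If $A=\{z:\langle u,z\rangle>\tau\}$ has $\mu(A)\le e^{-4k}$, then $\mathbb P(\xi\in A)\le2e^{-k/(16\sigma^2)}$.*

*Proof.* After permuting coordinates and changing signs, assume $u_1\ge\dots\ge u_n\ge0$. Put

$$H=\sum_{i\le k}u_i,\qquad Y(z)=\sum_{i>k}u_iz_i,\qquad r^2=\sum_{i>k}u_i^2 .$$

The event $\{z_1=\dots=z_k=1,\ Y(z)\ge0\}$ has measure at least $2^{-k-1}>e^{-4k}$. It is therefore not contained in $A$, which gives $\tau\ge H$. If $r=0$, then $A$ is empty, so assume $r>0$.

*Case 1: $r^2\ge2ku_k^2$.* Each $u_i^2$ with $i>k$ is at most $r^2/(2k)$. We can thus greedily split these indices into $k$ blocks, each of squared norm at least $r^2/(2k)$.

The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, the sum over a block is at least half the block's norm with probability at least $3/32$. Hence

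$$\mu\big(z_1=\dots=z_k=1,\ Y(z)\ge r\sqrt{k/8}\big)\ge(3/64)^k>e^{-4k}.$$

It follows that $\tau\ge H+r\sqrt{k/8}$. So $\xi\in A$ implies $Y(\xi)>r\sqrt{k/8}$, which has probability at most $e^{-k/(16\sigma^2)}$.

*Case 2: $r^2<2ku_k^2$.* Except with probability $e^{-k/(8\sigma^2)}$, we have $\sum_{i\le k}\xi_i\le k/2$. Then at least $k/4$ of the first $k$ signs are negative. In that event, $\xi\in A$ and $\tau\ge H$ imply $Y(\xi)>ku_k/2>r\sqrt{k/8}$. Adding the two probabilities proves the lemma. ∎

**The instance.** Let $n=|\mathcal X|$ and $\rho=\alpha/10$, and set

$$\theta=\min\Big\{1,\sqrt{\frac{d\ln(1/\alpha)}{4000\,m\ln Q}}\Big\}.$$

Draw $h^*,g_1,\dots,g_{2^d-1}$ independently and uniformly from $\{\pm1\}^{\mathcal X}$. Let $\mathcal H_0=\{g_j\}$ and $\mathcal H=\mathcal H_0\cup\{h^*\}$. The oracle for $\mathcal H_0$ returns the lexicographically first maximizer. The oracle for $\mathcal H$ gives the same answer unless $h^*$ is strictly better.

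Draw independent $B_i\sim\mathrm{Bernoulli}(\rho)$. Source $i$ consists of independent uniform points $x_{ij}$ with labels $y_{ij}=h^*(x_{ij})\xi_{ij}$. Given the $B_i$, the $\xi_{ij}$ are independent signs of mean $\theta(\rho-B_i)$. Let $\mathcal D$ be the law of an example when $B_i=0$. Under $\mathcal D$, a classifier $f$ has excess risk $\theta\rho\,\mathbb P_x(f(x)\ne h^*(x))$.

For large $n$, all $x_{ij}$ are distinct with probability at least $0.99$. In Steps 1–3 we condition on any received data $S$ with this property, and on the learner's coins.

**Step 1: $h^*$ is sub-Gaussian.** As $h^*$ is uniform, the labels are independent of $\xi$. So given $S$, we have $h^*(x_{ij})=y_{ij}\xi_{ij}$, where $\xi$ has its unconditional law. The remaining values of $h^*$ are independent uniform signs.

The inequality of Kearns and Saul (1998) states that, for all real $s$,

$$\mathbb Ee^{s(B_i-\rho)}\le\exp\Big(\frac{(1-2\rho)s^2}{4\ln((1-\rho)/\rho)}\Big).$$

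The right side is at most $\exp(s^2/(4\ln(1/\alpha)))$. For $u\in\mathbb R^{\mathcal X}$, put $s_i=\theta\sum_ju(x_{ij})y_{ij}$, so that $\sum_is_i^2\le\theta^2m\|u\|_2^2$. Hoeffding's lemma, applied given the $B_i$, yields

$$\mathbb E\big[e^{\langle u,h^*\rangle}\mid S\big]\le e^{\|u\|_2^2/2}\prod_i\mathbb Ee^{s_i(\rho-B_i)}.$$

Thus $h^*$ is conditionally $\sigma^2$-sub-Gaussian, with

$$\sigma^2=1+\frac{\theta^2m}{2\ln(1/\alpha)}\le1+\frac{d}{8000\ln Q}\le\frac d{4000\ln Q}.$$

**Step 2: the exposed halfspaces are small.** Run the learner on $S$ with the oracle for $\mathcal H_0$. Let $u_q$ be its queries and $f$ its output. Define

$$A_q=\{g:\langle u_q,g\rangle>\max_j\langle u_q,g_j\rangle\}.$$

We claim that $\mathbb E\,\mu(\bigcup_qA_q)\le Q/2^d$.

Add an independent uniform function $g_0$. Call $j\in\{0,\dots,2^d-1\}$ *pivotal* if, in the run on the class $\{g_i:i\ne j\}$, the function $g_j$ strictly beats the answer to some query. All these runs use lexicographic tie-breaking. A pivotal $g_j$ differs from all other $g_i$.

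A pivotal $g_j$ must also be returned in the run on all $2^d$ functions. Otherwise, deleting it would change no answer of that run, and $g_j$ would beat a maximizer of a class containing it. So at most $Q$ indices are pivotal. By symmetry, index $0$ is pivotal with probability at most $Q/2^d$, which is the claim.

**Step 3: $h^*$ stays hidden.** The assumptions on $Q$ force $d>5000$. Let $k=\lfloor d/12\rfloor\ge d/24$. By Markov's inequality, except with probability $Q2^{-d/2}\le0.01$, every $A_q$ has measure at most $2^{-d/2}\le e^{-4k}$.

The sets $A_q$ and the output $f$ are conditionally independent of $h^*$. By Lemma 1, $h^*$ then lies in some $A_q$ with probability at most

$$2Qe^{-d/(384\sigma^2)}\le2Q^{-9}\le0.01.$$

Also, $\mathbb P(\langle f,h^*\rangle>n/2)\le e^{-n/(8\sigma^2)}\le0.01$ for large $n$.

Outside these events, the run with the oracle for $\mathcal H$ coincides with the run for $\mathcal H_0$. Its output differs from $h^*$ on at least a quarter of $\mathcal X$, so its excess risk is at least $\theta\rho/4=\alpha\theta/40$.

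**Step 4: fixing the adversary.** By Markov's inequality, $\sum_iB_i\le\alpha N$ with probability at least $0.9$. This event and the excess risk bound hold together with probability at least $0.86$.

By averaging, we can fix the functions, values $B_i$ with $\sum_iB_i\le\alpha N$, and the datasets with $B_i=1$, so that the bound holds with conditional probability at least $0.86$. The other datasets are still i.i.d. from $\mathcal D$. The adversary simply inserts the fixed datasets. ∎

## Appendix C: Proof of Theorem 3

We prove (a) with excess risk $2\epsilon$ for rational $\epsilon$, which suffices. We may enlarge $m$, because extra examples can be discarded. So assume that $m\ge n$ is a power of two, and identify $\{0,1\}^n$ with $\mathcal T\times[m]$, where $|\mathcal T|=2^n/m$. Throughout, $n$ is large, and polynomials may depend on $\alpha$ and $\epsilon$.

### C.1 Label noise that encodes a secret

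**Lemma 2.** *There are polynomially bounded integers $K,\ell$ and $M\ge m$, a polynomial-time function $\xi(\kappa,b,i)\in\{\pm1\}$ of $\kappa\in\{0,1\}^n$, $b\in\{\pm1\}^\ell$ and $i\in[m]$, and a deterministic polynomial-time algorithm $\mathrm{Dec}$, with the following properties.*

*(i) There are $\rho_n,\gamma_n\in(\alpha/10,\alpha/9)$ such that, for every $\kappa$ and uniform $b$, the vector $(\xi(\kappa,b,i))_{i\le m}$ has the following mixture law. With probability $\rho_n$, all entries are $-1$. Otherwise, the entries are independent with mean $\gamma_n$.*

*(ii) Let $(b_t)_{t\in\mathcal T}$ be uniform and $K$-wise independent. With probability at least $1-2^{-n}$, the following holds simultaneously for all $\kappa$, all distinct pairs $(t_1,i_1),\dots,(t_M,i_M)$ and all signs $y_j$. If $\sum_jy_j\,\xi(\kappa,b_{t_j},i_j)\ge\epsilon M$, then the list $\mathrm{Dec}\big((b_{t_j},i_j,y_j)_{j\le M}\big)$ contains $\kappa$.*

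*Proof.* Let $\Phi$ be the standard normal distribution function. Choose rationals $\tau_1,\tau_2$ such that $\rho=1-\Phi(\tau_1)$ and $\gamma=2\Phi(\tau_2)-1$ lie in $(\alpha/10,\alpha/9)$ and

$$|(1-\rho)(1+\gamma)-1|<\epsilon.$$

To do so, take $\rho$ just above $\alpha/10$ and $\gamma$ close to $\rho/(1-\rho)$. Let $\phi(z,z')=1$ if $z\le\tau_1$ and $z'\le\tau_2$, and $\phi(z,z')=-1$ otherwise. For independent standard normal arguments, $|\mathbb E\phi|<\epsilon$.

Let $U\in\{\pm1\}^L$ be the encoding of $\kappa$ in a code of length $L\ge n$, chosen in Step 3. For $a\in\{\pm1\}^L$, write $Z(a)=\langle a,U\rangle/\sqrt L$. Parse $b$ as $(b^0,\dots,b^m)$ with each $b^i\in\{\pm1\}^L$, and define

$$\xi(\kappa,b,i)=\phi\big(Z(b^0),Z(b^i)\big).$$

For uniform $b$, the $Z(b^i)$ are i.i.d., and their law does not depend on $U$. The central limit theorem gives (i). We prove (ii) in three steps.

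**Step 1: correlation forces a low-degree bias.** Write $a^I=\prod_{l\in I}a_l$ and $e_p(a)=L^{-p/2}\sum_{|I|=p}a^IU^I$. We claim that there is a constant $k$ such that the following holds for all $L\ge k$ and all $U$. Let $Y$ be a random sign and $a,a'$ random sign vectors, with any joint law. If $\mathbb E[Y\phi(Z(a),Z(a'))]\ge\epsilon$, then

$$\big|\mathbb E[Y^se_p(a)e_q(a')]\big|\ge1/k\quad\text{for some }s\in\{0,1\}\text{ and }1\le p+q\le k.\tag{6}$$

Suppose not. Take a counterexample for each $k$, and pass to a subsequence along which $\mathbb EY$ converges. The identity

$$Ze_p=(p+1)e_{p+1}+\Big(1-\frac{p-1}L\Big)e_{p-1},\qquad e_0=1,\quad e_{-1}=0,$$

expresses $Z^p$ as a combination of $e_0,\dots,e_p$, with coefficients bounded independently of $L$. The coefficient of $e_0$ is the $p$th moment of $Z$ under uniform $a$, which tends to the Gaussian moment.

Since (6) fails, all moments of $(Y,Z(a),Z(a'))$ converge to those of three independent variables: a sign and two standard normals. This law is determined by its moments, so the convergence holds in distribution. The discontinuities of $\phi$ have Gaussian measure zero. Hence $\mathbb E[Y\phi]$ has a limit smaller than $\epsilon$, a contradiction.

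**Step 2: no selection of points creates a large bias vector.** Let $\chi(a,a')\in\{\pm1\}^K$ list all multilinear monomials of degrees $1$ to $k$ in the $2L$ variables. This defines $K$. Put

$$M=mK^2,\qquad\beta=2(3n)^{k/2}.$$

Hypercontractivity gives $\|f\|_r\le(r-1)^{k/2}\|f\|_2$ for $r\ge2$ and every degree-$k$ polynomial $f$ of uniform signs (O'Donnell, 2014, Theorem 9.21). Take $r=3n$. For a unit vector $v$ and uniform $a,a'$, Markov's inequality then gives $\mathbb P(|\langle v,\chi(a,a')\rangle|>\beta)\le2^{-3n}$.

Call $t$ *exceptional for $v$* if $|\langle v,\chi(b_t^0,b_t^i)\rangle|>\beta$ for some $i\in[m]$. By $K$-wise independence, the probability that $v$ has at least $K$ exceptional indices is at most $(|\mathcal T|\,m\,2^{-3n})^K=4^{-nK}$.

Take a $1/2$-net of the unit sphere with at most $5^K$ points. With probability at least $1-2^{-n}$, every point of the net has fewer than $K$ exceptional indices. Assume this event, which does not involve $\kappa$.

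Given $M$ distinct pairs, write $\chi_j=\chi(b_{t_j}^0,b_{t_j}^{i_j})$. Each $t$ occurs in at most $m$ pairs. So for every $v$ in the net,

$$\frac1M\sum_j|\langle v,\chi_j\rangle|\le\beta+\frac{mK\sqrt K}M\le\beta+1.$$

For $s\in\{0,1\}$, the vector $\psi_s=\frac1M\sum_jy_j^s\chi_j$ therefore satisfies

$$\|\psi_s\|_2\le2(\beta+1)\le3\beta.\tag{7}$$

This bound does not depend on $L$.

**Step 3: decoding.** Suppose that the correlation condition in (ii) holds. Apply (6) to the empirical law of $(y_j,b^0_{t_j},b^{i_j}_{t_j})$. Indexing monomials by pairs of sets, we get

$$\Big|\sum_{|I|=p,\,|I'|=q}\psi_s(I,I')\,U^IU^{I'}\Big|\ge\frac{L^{(p+q)/2}}k.$$

Assume $p\ge1$; otherwise exchange the roles of $I$ and $I'$. For $|J|=p-1$ and $|I'|=q$, define a *slice* $z\in\mathbb R^L$ by $z_l=\psi_s(J\cup\{l\},I')$ for $l\notin J$ and $z_l=0$ for $l\in J$.

There are at most $L^{p+q-1}$ slices, and each $\psi_s(I,I')$ occurs in $p$ of them. By the last display, Cauchy–Schwarz and (7),

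$$\sum_z|\langle z,U\rangle|\ge\frac{pL^{(p+q)/2}}k,\qquad\sum_z\|z\|_2\le3\beta\sqrt{p\,L^{p+q-1}}.$$

So some nonzero slice has $|\langle z,U\rangle|\ge\eta\sqrt L\,\|z\|_2$, where $\eta=1/(3k\beta)$.

Rescale $z$, changing its sign if needed, so that $\|z\|_2^2=L$ and $\langle z,U\rangle\ge\eta L$. Clipping its entries to $[-2/\eta,2/\eta]$ changes this inner product by at most $\eta L/2$. The clipped vector equals $(2/\eta)\,\mathbb E_\tau\operatorname{sign}(z-\tau)$, with $\tau$ uniform on that interval. Hence, for some $\tau$,

$$\langle\operatorname{sign}(z-\tau),U\rangle\ge\eta^2L/4.$$

Reed–Solomon codes concatenated with Hadamard codes give an efficiently encodable code of length $L=\mathrm{poly}(n/\eta)$ with the following property (Guruswami & Sudan, 2000). Given a sign vector, one can list in deterministic polynomial time all messages whose codewords have inner product at least $\eta^2L/4$ with it. We use this code. The choice is not circular, since $\eta$ does not depend on $L$.

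The algorithm $\mathrm{Dec}$ computes $\psi_0,\psi_1$ and all their slices. For each slice it list-decodes the at most $L+1$ threshold patterns and their negatives. It returns the union of the lists, which contains $\kappa$. As $k$ is constant, all sizes are polynomial. ∎

### C.2 The class and the proof of (a)

All circuits are padded to polynomial sizes specified at the end of C.3. For a circuit $c:\{0,1\}^n\to\{\pm1\}$, define a circuit $V_c$ with input $(x_j,y_j)_{j\le M}$. It outputs the description of $c$ if the $x_j$ are distinct and $\sum_jy_jc(x_j)\ge\epsilon M$. Otherwise it outputs $\bot$.

Instances are pairs $(P,x)$, where $x\in\{0,1\}^n$ and $P$ is a string of the length of $\mathcal O(V_c)$. Define

$$h_{P,c}(P',x)=\begin{cases}c(x)&\text{if }P'=P,\\+1&\text{otherwise.}\end{cases}$$

Let $\mathcal H_n$ consist of those $h_{P,c}$ for which $P$ is a possible output of $\mathcal O(V_c)$. Since $V_c$ accepts some input, $P$ determines $c$. Distinct members of $\mathcal H_n$ are therefore negative on disjoint sets, and the VC dimension is at most $1$.

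**The learner.** Draw a sample, and let $A$ be the set of instances of empirical mass at least $\epsilon/M^2$. For each $P$ in the sample, form candidates as follows.

- Include $h_{P,+1}$ and $h_{P,-1}$, where $\pm1$ denote the constant circuits.
- Repeat $n$ times: draw $M$ examples with replacement from those with first component $P$ and instance outside $A$, if there are any. Run $P$ on them. If it returns a circuit $c$, include $h_{P,c}$.

Overwrite each candidate on $A$ by the empirical majority label. Return the candidate of least empirical risk.

**Analysis.** All possible outputs and all members of $\mathcal H_n$ have descriptions of a fixed polynomial length. So with a polynomial sample, all their empirical risks are accurate to $\epsilon/2$ with probability $1-o(1)$.

Let $h_{P,c}$ be optimal in $\mathcal H_n$. It suffices to find a candidate whose empirical risk is at most that of $h_{P,c}$ plus $\epsilon$. If $P$ is absent from the sample, the constant $+1$ does this. Otherwise, let $\nu$ be the empirical measure restricted to examples with first component $P$ and instance outside $A$.

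Overwriting is empirically optimal on $A$. Hence, if neither $h_{P,+1}$ nor $h_{P,-1}$ suffices, then

$$\int y\,c(x)\,d\nu>2\epsilon+\Big|\int y\,d\nu\Big|\ge2\epsilon.$$

In particular, $\nu$ has mass at least $2\epsilon$. After normalization, every instance has probability at most $1/(2M^2)$, and $yc(x)$ has mean at least $2\epsilon$.

In each trial, a repeated instance thus has probability at most $1/4$. Correlation below $\epsilon$ has probability at most $e^{-\epsilon^2M/2}\le1/4$. So $c$ is found with probability at least $1-2^{-n}$. This proves (a).

### C.3 Proof of (b)

The assumptions provide the following standard primitives:

- pseudorandom functions, and efficiently invertible pseudorandom permutations;
- an injective pseudorandom generator $\mathsf G:\{0,1\}^n\to\{0,1\}^{2n}$;
- a puncturable pseudorandom function $F:\{0,1\}^n\to\{\pm1\}$.

Puncturable means that, for any $z$, one can derive a key that evaluates $F$ away from $z$ and leaves $F(z)$ pseudorandom (see Sahai & Waters, 2014). We take the security parameters of $F$ and $\mathcal O$ to be polynomials in $n$ so large that polynomial-size circuits have advantage at most $4^{-n}$.

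The next lemma is a special case of an argument of Canetti et al. (2015).

**Lemma 3.** *Let $g:\{0,1\}^n\to\{\pm1\}$ be a polynomial-size circuit, independent of the key of $F$. With suitable padding, $\mathcal O(F)$ and $\mathcal O(F\cdot g)$ are indistinguishable, even given $g$.*

*Proof.* For $0\le z\le2^n$, let $C_z(x)$ equal $F(x)g(x)$ for $x<z$ and $F(x)$ otherwise. By the security of $\mathcal O$, both $C_z$ and $C_{z+1}$ can be replaced by circuits that use the key punctured at $z$ and store their value at $z$. Next, $F(z)$ can be replaced by a uniform sign. The two circuits then have the same distribution. Summing over $z$ bounds the advantage by $O(2^n4^{-n})$. ∎

**The instance.** Let $c=\mathcal O(F)$ and $P=\mathcal O(V_c)$. Under $\mathcal D$, the instance is $(P,x)$ with $x$ uniform, and the label is $c(x)$ times an independent sign of mean $\gamma_n$. Each source is corrupted independently with probability $\rho_n$. A corrupted source has uniform points $x$ and labels $-c(x)$.

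Generate $N+1$ sources in this way. The *view* consists of $P$ and all pairs $(x_{ti},y_{ti})$, for $t\le N+1$ and $i\le m$. We change the view in six indistinguishable steps, regarding the source indices as elements of $\mathcal T$.

1. Draw a uniform $\kappa\in\{0,1\}^n$ and a pseudorandom permutation $\Pi$ of $\{0,1\}^n$. Let $t\mapsto b_t$ be the coordinatewise product of a fresh pseudorandom function and a uniform $K$-wise independent function with a polynomial-size description. Define $\xi_\kappa(\Pi(t,i))=\xi(\kappa,b_t,i)$. Generate the data as
$$x_{ti}=\Pi(t,i),\qquad y_{ti}=c(x_{ti})\,\xi_\kappa(x_{ti}).$$
The new keys do not occur in $c$ or $P$. So this step follows from pseudorandomness and Lemma 2(i), since collisions among polynomially many uniform points have negligible probability.

2. Replace $c$ by $c_\kappa=\mathcal O(F\cdot\xi_\kappa;r)$, where $r$ denotes the obfuscator's coins. The view is efficiently computable from $c$ and the objects drawn in step 1, so Lemma 3 applies. The labels now equal $y_{ti}=F(x_{ti})$.

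3. Replace $P$ by $\mathcal O(V')$. The circuit $V'$ stores the keys of $F$, $\Pi$ and $b$, the coins $r$, and the string $v=\mathsf G(\kappa)$. On input $(x_j,y_j)_{j\le M}$, it computes $(t_j,i_j)=\Pi^{-1}(x_j)$ and runs $\mathrm{Dec}$ with the signs $y_jF(x_j)$. If some listed $\kappa'$ has $\mathsf G(\kappa')=v$, it computes $c_{\kappa'}$ and returns the output of $V_{c_{\kappa'}}$ on its input. Otherwise it returns $\bot$.

   The $b_t$ are $K$-wise independent, so the event of Lemma 2(ii) holds except with probability $2^{-n}$. On that event, $V'$ is equivalent to $V_{c_\kappa}$. Indeed, by injectivity only $\kappa$ can pass the test, so $V'$ rejects whenever $V_{c_\kappa}$ does. If $V_{c_\kappa}$ accepts, then the pairs $(t_j,i_j)$ are distinct and $\sum_jy_jF(x_j)\xi_\kappa(x_j)\ge\epsilon M$. The list then contains $\kappa$, and the outputs agree. The security of $\mathcal O$ therefore applies.

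4. The view now depends on $\kappa$ only through $v$. By the security of $\mathsf G$, replace $v$ by a uniform string in $\{0,1\}^{2n}$.

5. Except with probability $2^{-n}$, this string is outside the range of $\mathsf G$, and $V'$ always returns $\bot$. Replace $P$ by an obfuscation of the constant circuit $\bot$.

6. The keys of $F$ and $\Pi$ no longer occur in $P$. Replace all points and labels by independent uniform ones.

The padding is chosen in two stages. First, $F$ is padded to the size needed in Lemma 3 for $g=\xi_\kappa$, which fixes the size of $c$. Then $V_c$, $V'$ and the constant circuit are padded to a common size. Both sizes are polynomial, and neither depends on $N$ or on the learner.

**From indistinguishability to excess risk.** Run the learner on the first $N$ sources to obtain $f$. Consider the test that accepts if, on the last source,

$$\Big|\frac1m\sum_iy_{N+1,i}\,f(P,x_{N+1,i})\Big|\ge\frac\alpha{40}.$$

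After step 6, the test accepts with probability $o(1)$, because $m\ge n$. The same must therefore hold in the original experiment.

Suppose that, in the original experiment, $f(P,\cdot)$ differs from $c$ on less than a quarter of the points. The summands then have mean at least $\gamma_n/2>\alpha/20$ if the last source is clean, and at most $-1/2$ if it is corrupted. In both cases the test accepts with probability $1-o(1)$. So such an $f$ is produced with probability $o(1)$.

The hypothesis $h_{P,c}\in\mathcal H_n$ is Bayes optimal for $\mathcal D$. With probability $1-o(1)$, the excess risk of $f$ is therefore at least $\gamma_n/4>\alpha/40$. By Markov's inequality, at most $\alpha N$ of the first $N$ sources are corrupted with probability at least $8/9$.

As in Appendix B, averaging lets us fix $c$, $P$, a set of at most $\alpha N$ corrupted sources and their contents, so that the excess risk bound holds with probability at least $4/5$. This gives the required distribution and fixed-set adversary. ∎
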